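# Simulating Time-Varying Incomplete Preferences: A Dimension Threshold and an Exact Error Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consumption–investment model of [Xia, 2023], tastes are indexed by a random convex subset of $\mathbb R^d$ that shrinks through a running intersection and grows through a running convex hull. That paper asserts convergence of an Euler scheme for this set, without a rate. We study how far the assertion can be improved for driftless components driven by standard Brownian motion on a unit horizon. For the shrinking component with $d\ge3$, no general rate exists. Given any positive sequence $a_K\to0$, we construct a smooth, strictly convex initial set for which every method using $K$ values of the path, even adaptively chosen, has mean Hausdorff error at least $a_K$ for all large $K$. The resulting index set has no selector in the Malliavin space $\mathbb D^{1,2}$. For $d\le2$, in contrast, every strictly convex initial set admits a polynomial rate. For the growing component with $d\ge2$, the least mean Hausdorff error attainable from $K$ values at predetermined times is asymptotic to $\sqrt{(d-1)\log\log K/(8K)}$. Equally spaced times attain it, and the Euler scheme on those times loses exactly a factor of two.

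## 1 Introduction

This paper asks how accurately the preferences in [Xia, 2023] can be simulated. The investor in that model has one utility function for each point of a random convex index set $\mathcal I_t\subset\mathbb R^d$, where $d$ counts the imprecise preference parameters. Optimal policies are integrals over this set and its boundary, and their computation rests on two assertions. Proposition 6 of that paper states that an Euler scheme converges to $\mathcal I_t$ in mean Hausdorff distance. The proof of its Theorem 4 uses Malliavin differentiability of the boundary. The natural next step would be a rate of convergence.

A single parameter illustrates what one might expect. For a linear Brownian motion $W$, a growing and a shrinking index set are
$$
\Big[\min_{s\le t}W_s,\ \max_{s\le t}W_s\Big]\quad\text{and}\quad\Big[-\min_{s\le t}W_s,\ 1-\max_{s\le t}W_s\Big],\tag{1.1}
$$
the second being frozen once it is a point. Both are Lipschitz functions of the path. Hence $K$ equally spaced values determine them to within $K^{-1/2}$, up to a logarithm.

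We examine the same two sets with several parameters, keeping zero drift and standard Brownian noise. There are three contributions.

- For $d\ge3$, the shrinking set can be arbitrarily hard to simulate from point evaluations, and can lack Malliavin-differentiable selectors, even when it starts from a smooth, strictly convex body (Theorem 1). Both defects reach optimal consumption (Example 1).
- For $d\le2$, one scheme has a polynomial rate for every strictly convex initial body (Theorem 2). Three is therefore the least dimension for arbitrarily slow convergence in this class.
- For the growing set with $d\ge2$, we find the least error of nonadaptive methods, with its exact asymptotic constant (Theorem 3).

### 1.1 Literature review

Arbitrarily slow strong approximation was established by [Jentzen et al., 2016] for stochastic differential equations with smooth bounded coefficients. It was extended to adaptive methods by [Yaroslavtseva, 2017], to dimensions two and three by [Gerencsér et al., 2017], and recently to scalar equations in [arXiv:2612.25913]. We borrow their principle of magnifying a small unobserved part of the noise. In those works the coefficients do the magnifying. Here the coefficients are constant, and the shape of a convex body must do it.

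The closest geometric precedent known to us is [Indrei and Nurbekyan, 2016]. For each Hölder exponent, they give a smooth convex body in $\mathbb R^3$ with a shadow boundary that fails that exponent. A bound on mean error requires instability on a set of paths of positive probability, and this is what our construction supplies.

For the minimum of linear Brownian motion, the best nonadaptive order is $K^{-1/2}$ ([Ritter, 1990]). The error on an equally spaced grid has a limit law ([Asmussen et al., 1995]), and adaptive methods achieve every polynomial order ([Calvin et al., 2017]). In higher dimensions, [Eldan, 2014] estimated the volume that a sampled Brownian hull misses, and [Kabluchko et al., 2017] computed expected face numbers for random walks. We use their vertex count, together with a quantitative form of the classical cone-point argument (see [Mörters and Peres, 2010, Chap. 10]). To our knowledge, neither the order nor the constant in Theorem 3 was known.

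### 1.2 Sources of error

The shrinking set freezes when the path becomes wedged in a translate of the initial body. If the path touches the body near two opposite, almost flat poles, very small features of the boundary decide the sideways position of that translate. With two sideways directions, a tiny change of the path in one can move the translate far in the other. In the plane there is only one sideways direction, and monotonicity of the normal along the boundary prevents this.

For the growing set, the sampled hull has roughly $(\log K)^{d-1}$ vertices. Near each of them the path overshoots by an amount of order $K^{-1/2}$ with a Gaussian tail. The Hausdorff distance records the largest overshoot, which produces the iterated logarithm.

### 1.3 Structure of paper

Section 2 defines the index sets and the admissible methods. Sections 3 and 4 treat decreasing and increasing indecisiveness, and Section 5 concludes. Proofs are in Appendix A. Appendix B states the known facts (B1)–(B7) on which they rely.

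## 2 Problem formulation

Let $W=(W^1,\dots,W^d)$ be a standard Brownian motion on $[0,\infty)$, and let the investment horizon be $1$. We write $d_{\rm H}$ for Hausdorff distance, $\mathbb B$ for the closed unit ball, $e_j$ for the coordinate vectors, and $h_A(u)=\max_{x\in A}\langle u,x\rangle$. A strictly convex body is a compact convex set with nonempty interior and no segment in its boundary.

### 2.1 The two monotone components

With unrestricted parameter range, the index set of [Xia, 2023, (2.2.1)] is
$$
\mathcal I_t=I_{1,t}+\bigcap_{s\le t\wedge\tau}I_{2,s}+\overline{\rm co}\bigcup_{s\le t}I_{3,s}.\tag{2.1}
$$
The $I_q$ are set-valued Itô processes, and $\tau$ is the first time at which the intersection is a singleton. We isolate each monotone component by setting the other two processes equal to $\{0\}$.

**Decreasing indecisiveness.** Take $I_{2,t}=C-W_t$, where $C$ is a strictly convex body. For a continuous path $w$ with $w_0=0$, put
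$$
J_t(w)=\{x:x+w_s\in C\text{ for all }s\le t\},\qquad \tau(w)=\inf\{t\le1:\operatorname{int}J_t(w)=\emptyset\},
$$
with $\inf\emptyset=\infty$. Set $\mathcal J(w)=J_{\tau(w)\wedge1}(w)$. By Proposition 1 below, $\mathcal I_1=\mathcal J(W)$.

**Increasing indecisiveness.** Take $I_{3,t}$ to be the segment from $0$ to $W_t$, which corresponds to the family of integrands $\{0,{\rm Id}\}$. Then $\mathcal I_1$ is
$$
\mathcal H={\rm co}\{W_t:0\le t\le1\}.
$$

### 2.2 Simulation methods

**Definition 1.** A *$K$-point method* observes $W_{t_1},\dots,W_{t_K}$, where each $t_j\in[0,1]$ is a Borel function of the earlier observations. It returns a number or a nonempty compact set that is a Borel function of all the observations. It is *nonadaptive* if the times are deterministic.

On the equally spaced grid, the scheme of [Xia, 2023, (6.1)–(6.3)] approximates $\mathcal H$ by
$$
\mathcal H_K={\rm co}\{W_{l/K}:0\le l\le K\}.
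$$
For the shrinking set the scheme needs an amendment, because it stops only when the sampled intersection is exactly a singleton. In (1.1) this has probability zero, and the output is empty whenever the sampled range exceeds $1$. We use instead $\mathcal J(W^{(K)})$, where $W^{(K)}$ interpolates $W$ linearly between the times $l/K$.

**Proposition 1.** *Let $C\subset\mathbb R^d$ be a strictly convex body. If $\tau(w)\le1$, then $\tau(w)$ is the first time at which $J_t(w)$ is a singleton, denoted $\{Z(w)\}$. The map $\mathcal J$ is continuous for the uniform and Hausdorff metrics, and*
$$
\mathbb E\,d_{\rm H}\big(\mathcal J(W),\mathcal J(W^{(K)})\big)\to0.
$$

We call $Z$ the frozen point, and abbreviate $Z(W)$ and $\tau(W)$ to $Z$ and $\tau$.

## 3 Limits I: Decreasing indecisiveness

### 3.1 A dimension threshold

From three parameters on, no rate can be attached to Proposition 1, whichever method is used.

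**Theorem 1.** *Let $d\ge3$ and let $a_K>0$ tend to zero. There are a strictly convex body $C\subset[-2,2]^d$ with $C^\infty$ boundary and an integer $K_1$ with the following property. If $X$ is a real functional of the path that equals the third coordinate $Z_3$ almost surely on $\{\tau\le1\}$, then:*

*(i) $\mathbb E|X-\hat X|\ge a_K$ for every $K\ge K_1$ and every $K$-point method $\hat X$;*

*(ii) $X\notin\mathbb D^{1,2}$.*

*In particular, $\mathbb E\,d_{\rm H}(\mathcal J(W),\hat A)\ge a_K$ for every set-valued $K$-point method $\hat A$ with $K\ge K_1$, and no measurable selector of $\mathcal J(W)$ belongs to $\mathbb D^{1,2}$.*

Thus the differentiability step in the proof of [Xia, 2023, Thm. 4] needs an additional hypothesis. The worked examples of that paper do not use the shrinking component and are not affected by this theorem.

**Theorem 2.** *Let $d\le2$. For every strictly convex body $C\subset\mathbb R^d$ there is a constant $c_C$ such that, for all $K\ge1$,*
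$$
\mathbb E\,d_{\rm H}\big(\mathcal J(W),\mathcal J(W^{(K)})\big)\le c_CK^{-1/11}.
$$

No smoothness or curvature bound is assumed. We do not claim that the exponent is optimal.

### 3.2 Construction and an example

Write points of $\mathbb R^d$ as $(x_1,y)$ with $y=(y_2,\dots,y_d)$. Fix an even $\chi\in C^\infty(\mathbb R)$ such that $\chi=0$ on $[-1,1]$, $\chi''>0$ elsewhere, and $\chi'$ is bounded.

For an integer $N\ge2$, let $O_N$ consist of the points of $[2,3]$ at distance at most $N^{-3}$ from $N^{-1}\mathbb Z$. Choose an even smooth function $\psi_N:\mathbb R\to[-1,1]$, supported in $\{3/2\le|p|\le4\}$, with
$$
\psi_N(p)=(-1)^{\lfloor Np\rfloor}\quad\text{on }[2,3]\setminus O_N.
$$
Choose $\lambda_N>0$ with $\lambda_N\|\chi'\|_\infty|\psi_N''|\le\chi''/2$ everywhere, and put
$$
\phi_N(y)=\sum_{j\ne3}\chi(y_j)+\lambda_N\chi\big(y_3-\psi_N(y_2)\big).
$$
Finally, let $\Phi_0(y)=2\chi(|y|)/\chi(2)$ and $\ell_k=100^{-k}/d$. The body of Theorem 1 is
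$$
C_\Phi=\{(x_1,y):x_1^2+\Phi(y)\le1\},\qquad \Phi=\Phi_0+\sum_{k\ge1}\epsilon_k\phi_{N_k}(\cdot/\ell_k).\tag{3.1}
$$
The frequencies $N_k$ grow rapidly and the weights $\epsilon_k$ decay rapidly. The $k$th term decides the frozen point for certain paths whose sideways extent is of order $\ell_k$.

**Example 1. (An expenditure share)** Take this body, and set $I_1\equiv[0,1]^d$ and $I_3\equiv\{0\}$ in (2.1). Suppose there are two goods with unit prices, no bequest, and utility elements
$$
u_i(c)=\alpha_i\log c_1+(1-\alpha_i)\log c_2,\qquad\alpha_i=(i_3+3)/7,\qquad i\in[-2,3]^d.
$$
Scalarize with Lebesgue measure. The first-order conditions [Xia, 2023, (3.2.1)] make $c_{1,t}^*$ and $c_{2,t}^*$ the same multiple of $\int_{\mathcal I_t}\alpha_i\,di$ and $\int_{\mathcal I_t}(1-\alpha_i)\,di$. After freezing, $\mathcal I_t=Z+[0,1]^d$, so
$$
\frac{c^*_{1,t}}{c^*_{1,t}+c^*_{2,t}}=\frac12+\frac{Z_3}{7},\qquad \tau\le t\le1.
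$$
By Theorem 1, the optimal share at time $1$ is not in $\mathbb D^{1,2}$. Every $K$-point method misses it by at least $a_K/7$ on average, for $K\ge K_1$. ◊

## 4 Limits II: Increasing indecisiveness

For the growing component, the best nonadaptive accuracy can be found exactly. Put
$$
r_K=\sqrt{\frac{(d-1)\log\log K}{2K}}.
$$

**Theorem 3.** *Fix $d\ge2$ and let $K\to\infty$.*

*(i) The Euler scheme satisfies $\mathbb E\,d_{\rm H}(\mathcal H,\mathcal H_K)\sim r_K$.*

*(ii) With the infimum taken over all nonadaptive $K$-point methods,*
$$
\inf_{\hat A}\mathbb E\,d_{\rm H}(\mathcal H,\hat A)\ \sim\ \mathbb E\,d_{\rm H}\Big(\mathcal H,\ \mathcal H_K+\frac{r_K}2\mathbb B\Big)\ \sim\ \frac{r_K}2.
$$

The order $K^{-1/2}$ is therefore out of reach of nonadaptive methods as soon as there are two parameters. The Euler scheme has the optimal order, and a deterministic enlargement of its output halves its error.

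Unequal spacing brings no further asymptotic gain. In a direction orthogonal to $W_1$, the projected path is a Brownian bridge, whose maximizer is uniformly distributed. A coarsely sampled part of the horizon thus contains extreme points with probability at least its length.

## 5 Conclusions

For the Brownian index sets of Section 2, the two monotone components have different limits. Nonadaptive simulation of the growing set with $d\ge2$ improves on the Euler scheme by exactly a factor of two. For the shrinking set, a rate valid for all strictly convex initial bodies exists precisely when $d\le2$. In higher dimensions, even a $C^\infty$ boundary ensures neither a rate nor Malliavin differentiability.

The lower bounds apply to any general statement about (2.1), since they concern special cases of it. We have not determined the best planar exponent, or extended the upper bounds to variable coefficients.

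## Appendix A. Mathematical proofs

The letter $c$ denotes a positive constant that may change from line to line.

### Proposition 1

A point $x$ is interior to $J_t(w)$ exactly when $x+w[0,t]\subset\operatorname{int}C$. The times at which such a point exists form a relatively open initial interval of $[0,1]$. If $\tau(w)\le1$, then $J_{\tau(w)}=\bigcap_{t<\tau(w)}J_t$ is therefore nonempty with empty interior. By strict convexity, the midpoint of two distinct points of it would be interior. Hence it is a singleton.

Let $w^n\to w$ uniformly and $t<\tau(w)\wedge1$. An interior point of $J_t(w)$ is interior to $J_t(w^n)$ for large $n$, so $\mathcal J(w^n)\subset J_t(w^n)$. Thus every subsequential limit of points of $\mathcal J(w^n)$ lies in $\mathcal J(w)$. This proves convergence if $\mathcal J(w)$ is a singleton. Otherwise, every interior point of $J_1(w)$ also lies in $\mathcal J(w^n)$ for large $n$, and convergence follows again. All the sets lie in $C$, so bounded convergence gives the last claim. ∎

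### Theorem 1

**Lemma 1.** *The function $\phi_N$ is nonnegative and vanishes on $[-1,1]^{d-1}$, and $\phi_N-\frac12\sum_{j\ne3}\chi(y_j)$ is convex. If $v\in(2,3)^{d-1}$ and $v_2\notin O_N$, then $y\mapsto\phi_N(y+v)+\phi_N(y-v)$ has the unique minimizer $\psi_N(v_2)e_3$.*

*Proof.* The Hessian of $\chi(y_3-\psi_N(y_2))$ is a positive semidefinite matrix minus $\chi'(y_3-\psi_N(y_2))\psi_N''(y_2)e_2e_2^\top$. The choice of $\lambda_N$ gives the convexity.

Near both $v_2$ and $-v_2$, the function $\psi_N$ equals the constant $b=\psi_N(v_2)$. Near $be_3$, the function to be minimized is therefore
$$
\sum_{j\ne3}\big[\chi(y_j+v_j)+\chi(y_j-v_j)\big]+\lambda_N\big[\chi(y_3-b+v_3)+\chi(y_3-b-v_3)\big].
$$
At $be_3$ its gradient vanishes and its Hessian is positive definite. A strict local minimum of a convex function is its only minimum. ∎

Write $W=(B,V)$ with $B=W^1$. Let $\sigma$ be the first time at which the range of $B$ has length $2$. Almost surely, $B$ has a unique maximizer $s_+$ and a unique minimizer $s_-$ on $[0,\sigma]$, and the later of them is $\sigma$. For $\ell>0$, define
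$$
\mu=\frac{V_{s_+}+V_{s_-}}2,\qquad v=\frac{V_{s_+}-V_{s_-}}{2\ell},\qquad\varsigma_N=(-1)^{\lfloor Nv_2\rfloor},
$$
$$
E=\Big\{\sigma<1,\ \max_{s\le1}|V_s|_\infty<10\ell,\ v\in(2,3)^{d-1}\Big\}.
$$
Given $B$ with $\sigma<1$, the conditions on the independent path $V$ define a nonempty open set. Hence $\mathbb P(E)>0$.

The next lemma shows that the frozen point reveals the sign $\varsigma_N$. The one after it shows that a $K$-point method cannot learn this sign.

**Lemma 2.** *Fix $\ell$, $N$ and a convex $\Psi\ge\Phi_0$ vanishing on $[-100\ell,100\ell]^{d-1}$. For $0<\epsilon<1$, consider the strictly convex functions*
$$
\Phi=\Psi+\epsilon\big(\phi_N(\cdot/\ell)+r\big),\qquad r\ge0,\qquad r\le\epsilon\text{ on }\{|y|\le2\}.
$$
*For the bodies $C_\Phi$ we have $\tau<1$ on $E$. As $\epsilon\to0$,*
$$
\sup_\Phi\ \mathbb P\big(E,\ v_2\notin O_N,\ |Z_3+\mu_3-\ell\varsigma_N|>\ell/2\big)\to0.\tag{A.1}
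$$

*Proof.* Since $C_\Phi\subset\{|x_1|\le1\}$, we have $\tau\le\sigma$. Take any sequence $\Phi^n$ of such functions with $\epsilon_n\to0$, and fix a path in $E$ with $v_2\notin O_N$. Denote the freezing times by $\tau_n$ and the frozen points by $(z^n,y^n)$. By bounded convergence, it suffices to show that
$$
y^n\to y^*:=-\mu+\ell\varsigma_Ne_3.
$$

Put $g_n=\sqrt{1-\Phi^n}$ on $\{\Phi^n\le1\}$. For $s\le1$ we have $|y^*+V_s|_\infty\le21\ell$. Thus $\Psi(y^*+V_s)=0$ and, uniformly in $s$,
$$
1-g_n(y^*+V_s)=\frac{\epsilon_n}2\Big[\phi_N\Big(\frac{y^*+V_s}\ell\Big)+o(1)\Big].\tag{A.2}
$$
At most one number $x_1$ satisfies $|x_1+B_s|\le g_n(y^*+V_s)$ for all $s\le\tau_n$, because $J_{\tau_n}$ is a singleton. So there are $s_n,s_n'\le\tau_n$ with
$$
B_{s_n}-B_{s_n'}\ge g_n(y^*+V_{s_n})+g_n(y^*+V_{s'_n}).
$$
The right side tends to $2$, which forces $s_n\to s_+$ and $s_n'\to s_-$. On the other hand, $(z^n,y^n)\in J_{\tau_n}$ gives
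$$
B_{s_n}-B_{s_n'}\le g_n(y^n+V_{s_n})+g_n(y^n+V_{s'_n}).
$$
Combine these inequalities with (A.2) and $1-g_n\ge\epsilon_n\phi_N(\cdot/\ell)/2$. Every limit point $y$ of the bounded sequence $y^n$ then satisfies
$$
\sum_\pm\phi_N\Big(\frac{y+V_{s_\pm}}\ell\Big)\le\sum_\pm\phi_N\Big(\frac{y^*+V_{s_\pm}}\ell\Big).
$$
Since $V_{s_\pm}=\mu\pm\ell v$, Lemma 1 gives $y=y^*$. ∎

**Lemma 3.** *Fix $\ell$ and $K$. For all sufficiently large $N$, the following holds for every $K$-point method. If $S\in\{-1,1\}$ is measurable for the $\sigma$-field $\mathcal G$ generated by the observations and the paths $W^j$, $j\ne2$, then*
$$
\mathbb P(E,\ S\ne\varsigma_N)\ge\mathbb P(E)/3.
$$

*Proof. Step 1: the observations miss $\sigma$.* Let $0<\delta_0\le1/4$, $\delta_j=\delta_{j-1}^3$ and $t_0=0$. Let $\Gamma$ be the event that $|B_s-B_t|\le|s-t|^{1/3}$ for all $s,t\le2$ with $|s-t|\le\delta_0$. Then $\mathbb P(\Gamma)\to1$ as $\delta_0\to0$. On $\Gamma\cap\{\sigma<1\}$ we have $s_+\wedge s_-<\sigma-\delta_0$.

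On that event, suppose $j\ge1$ is the first index with $|t_j-\sigma|\le\delta_j$. The window $[a,b]$ with center $t_j$ and length $\delta_{j-1}$ contains none of $t_0,\dots,t_{j-1}$, and $s_+\wedge s_-\le a\le\sigma$. Hence $B_\sigma$ is one of the numbers
$$
\min_{[0,a]}B+2,\qquad\max_{[0,a]}B-2,
$$
and $B_{t_j}$ is within $\delta_j^{1/3}=\delta_{j-1}$ of one of them.

The first $j-1$ observations determine the window and whether it avoids $t_0,\dots,t_{j-1}$. When it does, condition further on the path outside $(a,b)$. This fixes the two numbers. By (B1), $B_{t_j}$ is then Gaussian with variance $\delta_{j-1}/4$, so it comes that close to one of them with probability at most $4\sqrt{\delta_{j-1}}$. These bounds sum to at most $8\sqrt{\delta_0}$.

Let $F\in\mathcal G$ be the event that $0,t_1,\dots,t_K$ and $s_+\wedge s_-$ are all farther than $\delta_K$ from $\sigma$. We can thus fix $\delta_0$, independently of the method, so that $\mathbb P(E\setminus F)\le\mathbb P(E)/6$.

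*Step 2: an unobserved shift reverses the sign.* On $F$, let $\Lambda$ be the tent function with support $[\sigma-\delta_K,\sigma+\delta_K]$ and height $2\ell/N$. Adding $\Lambda$ to $W^2$ preserves all observations. It changes $v_2$ by $\pm1/N$, and so reverses $\varsigma_N$. By (B1) and (B3), it changes the conditional law given $\mathcal G$ by at most $3\ell/(N\sqrt{\delta_K})$ in total variation.

Define $E^N$ like $E$, with $10\ell$ replaced by $10\ell-2\ell/N$ and $(2,3)$ by $(2+1/N,3-1/N)$. Then $E^N\uparrow E$, and the shift maps $E^N\cap F$ into $E$. Consequently
$$
\mathbb P(E,S\ne\varsigma_N)\ge\mathbb P(E^N\cap F,S=\varsigma_N)-o(1)\ge\mathbb P(E,S=\varsigma_N)-\mathbb P(E)/6-o(1),
$$
uniformly over methods. The claim follows. ∎

*Choice of the body.* Let $f(t)=(t\wedge1)e_2$, and let $\zeta$ be uniform on $[0,N^{-1/2}]$ and independent of $W$. Let $q_N$ be the probability that $W$ and $W+\zeta f$ both lie in $E$ and have opposite signs $\varsigma_N$. For a fixed path in $E$, the shifted path lies in $E$ for large $N$. Its value of $Nv_2$ is uniform on an interval of length $\sqrt N|s_+-s_-|/(2\ell)\to\infty$. Hence $q_N\to\mathbb P(E)/2$. Also $\mathbb P(v_2\in O_N)\to0$, because $v_2$ has a density.

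Let $E_k$ be the event $E$ for $\ell=\ell_k$, and put $p_k=\mathbb P(E_k)$. These numbers do not depend on the body. Choose $K_1<K_2<\cdots$ with $a_K\le\ell_kp_k/8$ for all $K\ge K_k$. With $\ell=\ell_k$, choose $N_k$ so large that Lemma 3 applies to $K_{k+1}$ observations and
$$
\mathbb P(v_2\in O_{N_k})\le\frac{p_k}{24},\qquad q_{N_k}\ge\frac{5p_k}{12}+N_k^{-1/2},\qquad N_k^{-1/2}\le\frac{\ell_kp_k}k.\tag{A.3}
$$
Put $\epsilon_0=1$, and choose $\epsilon_k\in(0,1)$ successively so that:

- the supremum in (A.1), with $\Psi$ the sum of the earlier terms of (3.1), is at most $p_k/24$;
- the $k$th term of (3.1) has $C^k$ norm at most $2^{-k}\min_{i<k}\epsilon_i^2$ on $\{|y|\le k+2\}$.

The sum $\Phi$ is smooth and convex. Consider a segment on which some $y_j$ with $j\ne3$ varies. For large $k$, $\chi(y_j/\ell_k)$ is not affine there, so by Lemma 1 neither is $\Phi$. If only $y_3$ varies, then $\psi_{N_k}(y_2/\ell_k)=0$ for large $k$, and the term $\chi(y_3/\ell_k)$ gives the same conclusion. Thus $\Phi$ is strictly convex.

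It follows that $C_\Phi\subset[-2,2]^d$ is a strictly convex body. Its boundary is smooth, being a level set of a smooth convex function above its minimum.

For every $k$, the function $\Phi$ has the form required in Lemma 2 with $\epsilon=\epsilon_k$. Therefore the event
$$
G_k=E_k\cap\{|X+\mu_3-\ell_k\varsigma_{N_k}|\le\ell_k/2\}
$$
satisfies $\mathbb P(E_k\setminus G_k)\le p_k/12$.

*Proof of (i).* Let $K_k\le K\le K_{k+1}$. Put $S=1$ if $\hat X+\mu_3\ge0$ and $S=-1$ otherwise. Since $\mu_3$ depends only on $W^1$ and $W^3$, Lemma 3 gives $\mathbb P(G_k,S\ne\varsigma_{N_k})\ge p_k/4$. On this event $|X-\hat X|\ge\ell_k/2$. Hence $\mathbb E|X-\hat X|\ge\ell_kp_k/8\ge a_K$.

*Proof of (ii).* Take $N=N_k$. By (B3),
$$
\mathbb P(W+\zeta f\in E_k\setminus G_k)\le p_k/12+N_k^{-1/2}.
$$
By (A.3), with probability at least $p_k/4$ both $W$ and $W+\zeta f$ lie in $G_k$ and have opposite signs. The shift preserves $\mu_3$, so
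$$
\mathbb E|X(W+\zeta f)-X(W)|\ge\ell_kp_k/4\ge kN_k^{-1/2}/4.
$$
If $X\in\mathbb D^{1,2}$, the left side is $O(N_k^{-1/2})$ by (B3), a contradiction.

For the last two assertions, apply (i) to $X=h_{\mathcal J(W)}(e_3)$ and $\hat X=h_{\hat A}(e_3)$, and apply (ii) to the third coordinate of a selector. ∎

### Theorem 2

For a linear Brownian motion $B$, let $\sigma_r$ be the first time its range has length $r$. Call $t\le\sigma_r$ *high* if $B_t$ is within $\delta$ of $\max_{[0,\sigma_r]}B$, and *low* if it is within $\delta$ of the minimum. Call $B$ *$(r,\delta,\eta)$-regular* if $\sigma_r-\sigma_{r-\delta}\le\eta$ and the high times and the low times each form a set of diameter at most $\eta$.

**Lemma 4.** *If $0<\delta\le r/4$ and $0<\eta\le r^2$, regularity fails with probability at most $c\delta/\sqrt\eta$, where $c$ is absolute.*

*Proof.* By symmetry, consider the case in which $B$ is at its running maximum at time $\sigma_{r-\delta}$. Except with probability $\delta/\sqrt\eta+2\delta/r$, it then rises by $\delta$ within time $\eta$ and before falling by $r/2$. In that case $\sigma_r$ is the maximizer, and all high times lie in $[\sigma_{r-\delta},\sigma_r]$, an interval of length at most $\eta$.

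Let $k\ge0$ be the least integer with $\min_{[0,\sigma_r]}B>-(k+2)\delta$, and let $T_k$ be the hitting time of $-k\delta$. Then $k\le r/\delta$. Every low time $t$ satisfies $t\ge T_k$ and $B_t\le(1-k)\delta$. If the low times have diameter above $\eta$, two things must happen:

- $B$ stays above $-(k+2)\delta$ during $[T_k,T_k+\eta]$;
- from the first time $t\ge T_k+\eta$ with $B_t\le(1-k)\delta$, it reaches $r-(k+2)\delta$ before $-(k+2)\delta$.

For fixed $k$, the strong Markov property bounds the probability of both by $(2\delta/\sqrt\eta)(3\delta/r)$. Sum over $k$. ∎

*The case $d=1$.* Let $w,w'$ be paths at uniform distance $\epsilon$, and put $t=\tau(w)\wedge\tau(w')\wedge1$. The endpoints of $J_t(w)$ and $J_t(w')$ differ by at most $\epsilon$. Either $t=1$, or one interval is a point and the other can only shrink further. Thus $\mathcal J$ is $1$-Lipschitz, and (B2) suffices.

*The case $d=2$.* Assume $0\in\operatorname{int}C$, and let constants depend on $C$. For large $K$, put
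$$
\epsilon=K^{-1/2}\log K,\qquad\rho=K^{-1/11},\qquad\theta=\epsilon/\rho,\qquad\eta=\rho^2/\log^4K.
$$
We work on the event $\Omega_K$ of (B2). There $\sup|W-W^{(K)}|\le\epsilon$, and $W$ moves by $o(\rho)$ in time $2\eta$. Since errors are bounded by $\operatorname{diam}C$, it suffices to show that the error is $O(\rho)$ outside an event of probability $O(\rho)$.

*Step 1: reduction to frozen paths.* Let $R(w)$ be the least $r$ such that $w[0,1]$ fits in a translate of $rC$. This function is convex and Lipschitz, and $\tau(w)\le1$ exactly when $R(w)\ge1$. By (B3), $r\mapsto\mathbb P(R(W)\le r)$ is log-concave. It is positive on $(0,\infty)$, hence locally Lipschitz. So $\mathbb P(|R(W)-1|\le\rho)\le c\rho$.

If $R(W)<1-\rho$, neither path freezes, and each terminal set contains a ball of radius $\rho/c$. Move any point of one set a fraction $c\epsilon/\rho$ of the way toward the center of that ball. It becomes the center of an $\epsilon$-ball in that set, and so belongs to the other set. The error is at most $c\theta\le c\rho$.

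If $R(W)>1+\rho$, both paths freeze. Name them $w,w'$ so that their freezing times satisfy $\tau\le\tau'$, and let $z,z'$ be the frozen points. It remains to bound the probability of the event $D$ that this case occurs and $\varrho:=|z-z'|\ge\rho$.

*Step 2: contact normals.* On $D$, put $e=(z-z')/\varrho$. For a unit vector $n$, let $p(n)$ be the unique point of $C$ with outer normal $n$. For every unit vector $u$,
$$
h_C(u)-\langle u,p(n)\rangle\le|u-n|\operatorname{diam}C.\tag{A.4}
$$
Call $n$ a contact normal of $w$ if $p(n)=z+w_s$ for some $s\le\tau$, and define those of $w'$ likewise. Contact normals are the zeros of the continuous nonnegative function $h_C-h_{z+w[0,\tau]}$ on the circle. They meet every closed half-circle, since otherwise a small translation of $z$ would give a second point of $J_\tau(w)$.

At a contact of $w$, the point $z'+w'_s\in C$ lies within $\epsilon$ of $p(n)-\varrho e$. This gives $\langle n,e\rangle\ge-\theta$.

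Write $n(\alpha)=u_0\cos\alpha+e\sin\alpha$, where $u_0\perp e$ is a unit vector. The contact angles of $w$ lie in $[-2\theta,\pi+2\theta]$. The smallest and largest, $\alpha_1$ and $\alpha_2$, differ by at least $\pi$. Hence
$$
|\alpha_1|\le2\theta,\qquad|\alpha_2-\pi|\le2\theta,
$$
and $w'$ has a contact angle $\alpha'\in[\alpha_1,\alpha_2]$. Replacing $u_0$ by $-u_0$ if needed, assume $\alpha'\le\pi/2$. Write the contact points for $\alpha_1,\alpha_2,\alpha'$ as
$$
p=z+w_s,\qquad q=z+w_t,\qquad p'=z'+w'_{s'}.
$$

We claim that $\langle e,p'-p\rangle\ge0$. If $\alpha'=\alpha_1$, then $p'=p$. Otherwise the claim follows from $\langle n(\alpha'),p'-p\rangle\ge0\ge\langle n(\alpha_1),p'-p\rangle$ and
$$
\sin(\alpha'-\alpha_1)\,e=\cos\alpha_1\,n(\alpha')-\cos\alpha'\,n(\alpha_1).
$$
Since $w'_{s'}-w_s=p'-p+\varrho e$, we obtain
$$
|w'_{s'}-w_s|\ge\rho.\tag{A.5}
$$

*Step 3: two exceptional properties.* Let $\delta=c_0\theta$ with $c_0$ a large constant. Call a unit vector $u$ *flat* if the cap $\{x\in C:\langle u,x\rangle\ge h_C(u)-\delta\}$ has width at least $\rho/2$ in the perpendicular direction. We show that, on $D$, every $u$ within angle $\theta$ of $u_0$ is flat, and that $B=\langle u,W\rangle$ is not $(r,\delta,\eta)$-regular for
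$$
r=h_C(u)+h_C(-u)+3\epsilon.
$$
Flatness holds because, by (A.4), the cap contains both $p$ and $z'+w'_s$.

Suppose $B$ is regular. Its range on $[0,\tau']$ is shorter than $r$, while (A.4) gives $B_s-B_t\ge r-\delta$. Thus $s$ is high and
$$
\sigma_{r-\delta}\le\tau\le\tau'<\sigma_r\le\sigma_{r-\delta}+\eta.
$$
Moreover,
$$
B_{s'}-B_t\ge r-c(\theta+|\alpha'|),\qquad\varrho\sin\alpha'\le|w_{s'\wedge\tau}-w'_{s'}|.\tag{A.6}
$$
The first inequality comes from (A.4), with $c$ independent of $c_0$. The second comes from $z+w_{s'\wedge\tau}\in C$, tested against $n(\alpha')$.

If $s'\le\tau$, then (A.6) gives $|\alpha'|\le2\theta$. So $s'$ is high, and $|s-s'|\le\eta$.

If $s'>\tau$, then $s'$ is within $\eta$ of both $\tau$ and $\sigma_r$. Now (A.6) gives $\alpha'=o(1)$ and then $B_{\sigma_r}>B_t$. So $\sigma_r$ is the maximizer, and $|s-s'|\le2\eta$.

In both cases $|w'_{s'}-w_s|=o(\rho)$, contradicting (A.5).

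*Step 4: integration over directions.* Let $u^\perp$ be $u$ rotated by a right angle, and put $\gamma=8\delta/\rho$. The function
$$
u\mapsto h_C(u+\gamma u^\perp)+h_C(u-\gamma u^\perp)-2h_C(u)
$$
is nonnegative, and is at least $\gamma\rho/2-2\delta=2\delta$ at flat $u$. Its integral over the circle is $2(\sqrt{1+\gamma^2}-1)\int h_C\le c\gamma^2$. The flat directions therefore form a deterministic set of measure at most $c\theta/\rho^2$. Step 3, Lemma 4 and Fubini's theorem give
$$
2\theta\,\mathbb P(D)\le c\,\frac\theta{\rho^2}\cdot\frac\theta{\sqrt\eta}.
$$
Hence $\mathbb P(D)\le cK^{-3/22}\log^3K=O(\rho)$. ∎

### Theorem 3

Write $L=\log\log K$.

**Lemma 5.** *For $0<\gamma<2$, $x>0$ and $K\ge3$,*
$$
\mathbb P\big(\sqrt K\,d_{\rm H}(\mathcal H,\mathcal H_K)>x\big)\le c_{d,\gamma}(\log K)^{d-1}e^{-\gamma x^2}.
$$

*Proof.* The points $S_l=\sqrt K\,W_{l/K}$ form a standard Gaussian walk. Define the depth of $S_l$ in its hull by
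$$
\Delta_l=\min_{|u|=1}\max_{0\le j\le K}\langle u,S_j-S_l\rangle.
$$
We first show that, for integers $y\ge1$,
$$
\sum_{l=0}^K\mathbb P(\Delta_l\le y)\le cy^2\log^{d-1}(K+2y^2).\tag{A.7}
$$

Insert $2y^2$ independent Gaussian steps after step $l$. The result is a Gaussian walk with $K+2y^2$ steps. On $\{\Delta_l\le y\}$, choose a minimizing direction $u$ measurably from the original walk. With a fixed positive conditional probability, the first $y^2$ new steps advance by more than $y$ in direction $u$, and the next $y^2$ retreat by more than $y$.

The middle of the inserted block is then strictly higher than every point with index outside $(l,l+2y^2)$. So the new hull has a vertex with index in that interval. Each index belongs to at most $2y^2$ such intervals, and summing over $l$ with (B7) gives (A.7).

Let $\beta_l$ be the maximum of $\sqrt K|W-W^{(K)}|$ on $[l/K,(l+1)/K]$. It is the maximal norm of a standard bridge independent of the walk. By (B4) and a finite net of directions, $\mathbb P(\beta_l>x)\le ce^{-\gamma x^2}$.

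If the scaled error exceeds $x$, a separating hyperplane shows that $\beta_l>x+\min(\Delta_l,\Delta_{l+1})$ for some $l$. This has probability at most $ce^{-\gamma x^2}\sum_l\mathbb Ee^{-\gamma\Delta_l^2}$, and (A.7) bounds the sum by $c(\log K)^{d-1}$. ∎

*Upper bounds.* Integrate Lemma 5 from $x=\sqrt{(d-1)L/\gamma}$ and let $\gamma\uparrow2$. This gives
$$
\mathbb E\big(d_{\rm H}(\mathcal H,\mathcal H_K)-r_K\big)^+=o(r_K).
$$
Since $0\le h_{\mathcal H}-h_{\mathcal H_K}\le d_{\rm H}(\mathcal H,\mathcal H_K)$ on the unit sphere,
$$
d_{\rm H}\Big(\mathcal H,\mathcal H_K+\frac{r_K}2\mathbb B\Big)\le\frac{r_K}2+\big(d_{\rm H}(\mathcal H,\mathcal H_K)-r_K\big)^+.
$$
Both upper bounds follow.

For the lower bounds, put $\vartheta=L^2/\log K$. Let $\mathcal U$ be a maximal set of unit vectors with pairwise angles in $[\vartheta,\pi-\vartheta]$. Then $\mathcal U\cup-\mathcal U$ is a $\vartheta$-separated $\vartheta$-net, so
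$$
|\mathcal U|\asymp\vartheta^{1-d}=e^{(d-1+o(1))L}.
$$

**Lemma 6.** *With probability tending to one, no $t\in[0,1]$ satisfies $\langle u,W_t\rangle\ge h_{\mathcal H}(u)-3K^{-1/3}$ for two different $u\in\mathcal U$.*

*Proof.* Put $n=\lfloor\sqrt K\rfloor$ and $\epsilon=2n^{-1/2}\log n$. Suppose such a time exists for $u$ and $v$. On the event $\Omega_n$ of (B2), some $W_{l/n}$ is then within $\epsilon$ of the maximum in both directions.

Let $v'$ be the unit vector at angle $\vartheta$ from $u$ on the arc to $v$. Then $v'=\alpha u+\beta v$ with $0\le\beta\le1$ and $0\le\alpha\le2$. The independent forward and backward increments from time $l/n$ therefore stay in
$$
\{x:\langle u,x\rangle\le3\epsilon,\ \langle v',x\rangle\le3\epsilon\}.
$$
In the plane of $u$ and $v$, this is a wedge of opening $\pi-\vartheta$ with apex within $4\epsilon$ of the origin.

Put $\nu=\pi/(\pi-\vartheta)$, which lies in $[1+\vartheta/\pi,3/2]$ for large $K$. A path that survives in the wedge for time $j/n$ either reaches distance $\sqrt{j/n}/\log n$ from the apex or stays within that distance. By (B6), its probability is at most $c(\log n)^4(j+1)^{-\nu/2}$ for $0\le j\le n$. The pair $u,v$ thus contributes at most
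$$
c(\log n)^8\sum_{l=0}^n\big((l+1)(n-l+1)\big)^{-\nu/2}\le c(\log n)^8n^{1-\nu}\le ce^{8L-L^2/7}.
$$
There are only $e^{O(L)}$ pairs. ∎

*Lower bounds.* Fix a sequence of nonadaptive methods $\hat A$ and a number $M\ge1$. Add to the observation times the point $1$ and all multiples of $M/K$ in $[0,1]$. The enlarged grid has $K'\le K(1+1/M)+2$ cells, each of length at most $M/K$. Let $\mathcal G$ be generated by the values of $W$ on this grid, and let $m_u$ be the maximum of $\langle u,W\rangle$ over it.

Fix $a>0$ and $0<\xi<1/2$. Let $A_a$ be the union of the cells of length at least $a/K$, with total length $|A_a|$, and put $\kappa=L^{1/4}K^{-1/2}$. Call $u\in\mathcal U$ *good* if both of the following $\mathcal G$-measurable conditions hold:

- some cell of $A_a$ has $\langle u,W\rangle\ge m_u-\kappa$ at both endpoints;
- $\mathbb P(h_{\mathcal H}(u)\le m_u+\kappa\mid\mathcal G)\ge1/2$.

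*Step 1: many directions are good.* Let $T_u$ be the maximizer of $\langle u,W\rangle$ on $[0,1]$. Consider the event that $\langle u,W_t\rangle\ge h_{\mathcal H}(u)-\kappa$ for all $t\in[0,1]$ within $M/K$ of $T_u$. By (B5), it fails with probability $\pi_K=o(1)$, the same for all $u$.

On this event, $h_{\mathcal H}(u)\le m_u+\kappa$, and the first condition holds if $T_u\in A_a$. By Markov's inequality, the second condition fails with probability at most $2\pi_K$. So the expected number of directions that have $T_u\in A_a$ but are not good is $o(|\mathcal U|)$.

By (B5), choose $b>0$ such that a Brownian motion pinned at time $1$ to any value in $[-b,b]$ has a maximizer within $\xi$ of uniform in total variation. Put
$$
\mathcal U'=\{u\in\mathcal U:|\langle u,W_1\rangle|\le b\}.
$$
Since $d\ge2$, this symmetric band of the sphere contains a cap. Hence $\liminf|\mathcal U'|/|\mathcal U|>0$ almost surely.

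Given $W_1$ with $\mathcal U'\neq\emptyset$, the fraction of $u\in\mathcal U'$ with $T_u\in A_a$ has mean at least $|A_a|-\xi$. It is therefore at least $\xi$ with conditional probability at least $|A_a|-2\xi$. Altogether,
$$
\mathbb P\big(\text{at least }e^{(1-\xi)(d-1)L}\text{ directions are good}\big)\ge|A_a|-2\xi-o(1).\tag{A.8}
$$

*Step 2: independent overshoots.* Let $Q_u$ be the family of cells having an endpoint at which $\langle u,W\rangle\ge m_u-K^{-1/3}$. Let $X_u$ be the maximum of $\langle u,W\rangle-m_u$ over these cells.

On $\Omega_K$, every cell has oscillation at most $K^{-1/3}$ for large $K$. There $X_u=h_{\mathcal H}(u)-m_u$, and all times in cells of $Q_u$ satisfy the inequality of Lemma 6. So the families $Q_u$, $u\in\mathcal U$, are disjoint with probability tending to one. Disjointness is a $\mathcal G$-measurable event, and on it the $X_u$ are conditionally independent.

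Put $x=(1-\xi)\sqrt a\,r_K$. For good $u$, the two defining conditions and (B4) give
$$
\mathbb P(X_u\le\kappa\mid\mathcal G)\ge\frac12,\qquad
\mathbb P(X_u\ge x\mid\mathcal G)\ge\omega_K:=e^{-2K(x+\kappa)^2/a}=e^{-((1-\xi)^2+o(1))(d-1)L}.
$$
The estimate $\hat X_u=h_{\hat A}(u)-m_u$ is $\mathcal G$-measurable. If $\hat X_u>x/2$, the first of these events produces an error of at least $x/2-\kappa$. If $\hat X_u\le x/2$, the second does.

Each good direction thus produces such an error with conditional probability at least $\omega_K$, independently of the others. Moreover, $\omega_Ke^{(1-\xi)(d-1)L}\to\infty$. Since Hausdorff distance dominates differences of support functions, (A.8) yields
$$
\mathbb P\Big(d_{\rm H}(\mathcal H,\hat A)\ge(1-2\xi)\sqrt a\,\frac{r_K}2\Big)\ge|A_a|-2\xi-o(1).\tag{A.9}
$$

*Step 3: optimization over grids.* Denote the cell lengths by $\ell_1',\dots,\ell'_{K'}$. By Jensen's inequality,
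$$
\int_0^{\sqrt M}|A_{y^2}|\,dy=\sqrt K\sum_{j=1}^{K'}(\ell'_j)^{3/2}\ge\sqrt{K/K'}.
$$
Set $a=y^2$ in (A.9) and integrate over $0<y\le\sqrt M$. Bounded convergence gives
$$
\liminf_{K\to\infty}\frac{\mathbb E\,d_{\rm H}(\mathcal H,\hat A)}{r_K/2}\ge(1-2\xi)\Big((1+1/M)^{-1/2}-2\xi\sqrt M\Big).
$$
Letting $\xi\to0$ and then $M\to\infty$ proves (ii).

For (i), take the equally spaced grid, $M=a=1$ and $\hat A=\mathcal H_K$. Then $|A_a|=1$ and $\hat X_u=0$. Step 2 gives an error of at least $(1-\xi)r_K$ with probability at least $1-2\xi-o(1)$. Let $\xi\to0$. ∎

## Appendix B. A brief review of Brownian estimates

**(B1) Conditioning.** Given the first $j$ observations of a method, $W$ has the conditional law it would have if the observed times had been fixed in advance. Its coordinates are independent Brownian motions pinned at the observed values. This follows by induction on $j$; compare [Yaroslavtseva, 2017, Lemma 1].

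**(B2) Oscillation.** Let $\Omega_n$ be the event that
$$
|W_s-W_t|\le\max(|s-t|,1/n)^{1/2}\log n\quad\text{for all }s,t\in[0,2].
$$
The reflection principle and a union bound give $\mathbb P(\Omega_n^c)=O(1/n)$.

**(B3) Gaussian measures.** Let $f$ be absolutely continuous with $f'\in L^2$, and let it vanish at $0$ and at any pinned times. By the Cameron–Martin formula, adding $f$ to a Brownian motion, pinned or not, changes its law by at most $\|f'\|_{L^2}$ in total variation.

For $X\in\mathbb D^{1,2}$ and $0\le s\le1$, we have $\mathbb E|X(W+sf)-X(W)|\le c_{X,f}\,s$. To see this, integrate the directional derivative along the shift, then apply the Cameron–Martin formula and the Cauchy–Schwarz inequality.

Wiener measure is log-concave ([Borell, 1974]).

**(B4) Bridges.** A linear Brownian bridge of duration $\ell$, whose endpoints lie at distances $\alpha,\beta\ge0$ below a level, reaches that level with probability $e^{-2\alpha\beta/\ell}$.

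**(B5) The maximizer.** Let $T$ maximize a linear Brownian motion $B$ on $[0,1]$. The triple $(T,B_T,B_1)$ has density
$$
\frac{m(m-b)}{\pi(t(1-t))^{3/2}}\exp\Big(-\frac{m^2}{2t}-\frac{(m-b)^2}{2(1-t)}\Big),\qquad 0<t<1,\quad m>\max(b,0)
$$
([Karatzas and Shreve, 1991, Sect. 2.8]). By Scheffé's lemma, the law of $T$ given $B_1=b$ tends to the uniform law in total variation as $b\to0$.

The path rescaled around $T$ converges to a two-sided three-dimensional Bessel process ([Asmussen et al., 1995]). In particular, $h^{-1/2}\max\{B_T-B_t:t\in[0,1],\ |t-T|\le h\}$ is tight as $h\to0$.

**(B6) Wedges and discs.** Start a planar Brownian motion in a wedge of opening $\pi/\nu$, at distance at most $r$ from the apex. It reaches distance $R$ before leaving the wedge with probability at most $2(r/R)^\nu$. This follows by mapping the wedge to a half-plane with $z\mapsto z^\nu$. A planar Brownian motion stays in a given disc of radius $R$ for time $t$ with probability at most $ce^{-t/(cR^2)}$. See [Mörters and Peres, 2010].

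**(B7) Vertices.** For fixed $d$, the expected number of vertices of the convex hull of an $n$-step standard Gaussian walk in $\mathbb R^d$ is asymptotic to $2(\log n)^{d-1}/(d-1)!$ ([Kabluchko et al., 2017, Thm. 1.2 and Rem. 1.4]).
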